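# A Short Proof that EXP3 Runs in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Ito showed that EXP3 can be run exactly in constant expected time per round. We prove this with one ring buffer and a short counting argument, and use the same buffer to obtain their anytime guarantee without its additive term.

## 1 Introduction

A direct implementation of EXP3 [2] on $K$ arms spends $\Theta(K)$ time in each round. Chewi et al. [3] reduced this to $O(\log^2K)$ with a larger regret constant.

Sato and Ito [10] then proved that $O(1)$ expected time per round suffices to run EXP3 exactly. One of their proofs invokes the intricate sampler of Matias et al. [8]. The other, for horizons $T\ge2K\ln K$, copies the weights periodically, builds an alias table [11] from the copy, and corrects for its age by rejection. To avoid amortization, a second table is built in the background.

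The closest data structure to ours is Allendorf's Proposal Array\* [1]. It stores each index a number of times roughly proportional to its weight, an idea that goes back at least to Rajasekaran and Ross [9], and it repairs the counts by a gradual sweep. Combined with the weight estimate of Sato and Ito, it also gives their result for $T\ge2K\ln K$. It needs back-pointers to delete chosen indices, and its analysis maintains upper and lower bounds on every count by strong induction.

First, we show that neither rebuilding nor repairing is necessary. It is enough to write the arms cyclically into a ring buffer, always overwriting the oldest cell. The array size $3K$ and the six expected attempts match Allendorf's bounds, but the analysis reduces to a count with two cases. Section 3 is a complete proof of the non-amortized result under the assumption $T\ge2K\ln K$ of [10].

Next, we treat shorter horizons, for which [10] relies on [8], and we carry the method over to EXP4.

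Finally, we make the algorithm anytime. We replace the blockwise learning rates of [10] with a known mixing step, so that this version needs no rebuilding either. Table 1 compares the results.

**Table 1.** Time per round and anytime regret.

| Method | Time | Anytime regret bound |
|---|---|---|
| Direct implementation | $O(K)$ | $2\sqrt{KT\ln K}$ |
| Chewi et al. [3] | $O(\log^2K)$ expected | $4\sqrt{KT\ln K}$ |
| Alias tables, rebuilding, double buffering [10] | $O(1)$ expected | $2\sqrt{KT\ln K}+K\sqrt{\ln K}$ |
| Ring buffer (Sections 3 and 6) | $O(1)$ expected | $2\sqrt{KT\ln K}$ |

## 2 Background: Adversarial Bandits and EXP3

### 2.1 Problem Setting

There are $K\ge2$ arms. In round $t$, an adversary who has seen the earlier rounds fixes losses $\ell_t\in[0,1]^K$. The player then draws an arm $a_t$ and sees only $\ell_{t,a_t}$. The pseudo-regret after $T$ rounds is
$$
\bar R_T:=\max_i\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,i})\Big].
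$$
The player knows $T$ except in Section 6.

### 2.2 The EXP3 Algorithm

Let $\eta:=\sqrt{2\ln K/(KT)}$ and $w_{1,i}:=1$. EXP3 draws $a_t$ from $p_{t,i}:=w_{t,i}/W_t$, where $W_t:=\sum_iw_{t,i}$, and sets
$$
w_{t+1,i}:=w_{t,i}\,e^{-\eta\hat\ell_{t,i}},\qquad 
\hat\ell_{t,i}:=\frac{\mathbb I[a_t=i]\,\ell_{t,i}}{p_{t,i}}. \tag{1}
$$
It satisfies $\bar R_T\le\sqrt{2KT\ln K}$, a standard bound that is also the constant-rate case of (6) below. An implementation is *exact* if $a_t$ has conditional law $p_t$ given the past. Such an implementation has the same regret.

Only one weight changes in (1). Storing the weights and their sum therefore lets us perform the update, and read any $p_{t,i}$, in constant time. The only difficulty is drawing $a_t$.

### 2.3 Computational Model

As in [10], we use a unit-cost RAM. Array access, arithmetic, rounding, $\exp$, $\ln$ and drawing a uniform random number each take constant time. Our EXP3 implementations use $O(K)$ memory and $O(K)$ initialization time. Every expected time bound holds for each individual round, conditionally on the entire past.

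## 3 Constant-Time EXP3 Using a Ring Buffer

### 3.1 Proposed Method

A *writer* visits the arms in the cyclic order $1,\dots,K,1,\dots$. On its visit to arm $i$, it outputs a *run* of $\lceil Kp_{r,i}\rceil$ copies of $i$, where $r$ is the round in which the run begins. A run may extend over several rounds.

The *ring* holds the last $3K$ outputs, and $n_i$ counts the copies of $i$ in it. The $3K$ outputs that initially fill the ring are regarded as part of round 1. Round $t$ has three steps.

1. **Write:** Let the writer produce eight more outputs.
2. **Sample:** Read an arm $i$ from a uniformly random cell and accept it with probability $Kp_{t,i}/(2n_i)$. Repeat until an arm is accepted.
3. **Update:** Play that arm and apply (1).

**Code 1.** The complete algorithm, with floats standing in for exact reals. The call `observe(a)` returns the loss of arm `a`.

```python
from math import ceil, exp
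from random import choice, random

w, W = [1.0] * K, float(K)
ring, n, head = list(range(K)) * 3, [3] * K, 0

def writer():
    while True:
        for i in range(K):
            for _ in range(ceil(K * w[i] / W)):
                yield i
stream = writer()

for t in range(T):
    for _ in range(8):                          # 1. Write
        n[ring[head]] -= 1
        ring[head] = next(stream)
        n[ring[head]] += 1
        head = (head + 1) % (3 * K)
    while True:                                 # 2. Sample
        a = choice(ring)
        p = w[a] / W
        if random() < K * p / (2 * n[a]):
            break
    new = w[a] * exp(-eta * observe(a) / p)     # 3. Update
    W += new - w[a]
    w[a] = new
```

### 3.2 Analysis

**Assumption.** In this section $T\ge2K\ln K$, or equivalently $\eta\le1/K$.

We start from the weight estimate of Sato and Ito. Since $1-e^{-x}\le x$,
$$
W_t-W_{t+1}=w_{t,a_t}\big(1-e^{-\eta\ell_{t,a_t}/p_{t,a_t}}\big)\le\eta W_t. \tag{2}
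$$
No weight increases, so for every arm $i$,
$$
p_{t,i}\ge(1-\eta)\,p_{t+1,i}. \tag{3}
$$

The one thing to check is that the acceptance probability in Step 2 is at most 1. We state this in a form that the later sections can reuse.

**Proposition 3.1.** *Suppose that the writer uses, in place of $p_t$, positive vectors $q_t$ with $\sum_iq_{t,i}\le1$ and $q_{t,i}\ge(1-1/K)\,q_{t+1,i}$. Then $n_i\ge Kq_{t,i}/2$ for every arm $i$ at Step 2 of every round $t$.*

*Proof.* Consider the oldest run that meets the ring, and let $s$ be the round in which it began. A run has at most $K$ entries, so fewer than $4K$ outputs have followed its first entry. Hence $8(t-s)<4K$, and $(1-1/K)^{t-s}\ge1-(t-s)/K>1/2$. It follows that
$$
\tfrac12q_{t,j}\le q_{r,j}\le2q_{s,j}\qquad\text{for all arms }j\text{ and all }s\le r\le t. \tag{4}
$$

If the ring contains a whole run of $i$, the left inequality gives $n_i\ge Kq_{t,i}/2$.

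Otherwise the ring meets at most one run of each $j\ne i$, because a whole run of $i$ lies between any two runs of $j$. The right inequality then gives
$$
n_i=3K-\sum_{j\ne i}n_j\ \ge\ 3K-\sum_{j\ne i}(1+2Kq_{s,j})\ \ge\ 2Kq_{s,i}\ \ge\ Kq_{t,i}.\qquad\blacksquare
$$

**Corollary 3.2.** *The proposed method implements EXP3 exactly in $O(1)$ expected time per round. Step 2 makes six attempts in expectation, and the other steps take $O(1)$ worst-case time.*

*Proof.* By (3), Proposition 3.1 applies with $q_t=p_t$, so Step 2 is well defined. One attempt proposes and accepts arm $i$ with probability
$$
\frac{n_i}{3K}\cdot\frac{Kp_{t,i}}{2n_i}=\frac{p_{t,i}}6.
$$
Thus each attempt succeeds with probability $1/6$, and the accepted arm has law $p_t$. The rest of the round consists of eight writes and one weight update. $\blacksquare$

## 4 Extension to Short Horizons

For $T<2K\ln K$, the regret bound of EXP3 exceeds $T$, and the alias analysis of [10] excludes this range. We cover it so that no case depends on an outside sampler. The extra ingredient is rounding followed by table lookup, a device used in [6, 8]. No other section needs it.

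**Proposition 4.1.** *EXP3 has an exact implementation with $O(1)$ expected time per round also when $T<2K\ln K$.*

*Proof.* If $T\le K/2$, all weights are at most 1 and at least half of them equal 1. Propose a uniform arm $i$ and accept it with probability $w_{t,i}$. This takes at most two attempts in expectation. If $K<6$, use the direct implementation.

In the remaining case, $1<\eta K<2\sqrt{\ln K}$, $\eta\le1/2$ and $\eta T<2\ln K$. By (2),
$$
W_t\ge K(1-\eta)^T\ge Ke^{-2\eta T}\ge K^{-3}.
$$

*Choosing a group.* Split the arms into $N:=\lfloor1/\eta\rfloor$ fixed nonempty groups of size at most $b:=\lceil K/N\rceil=O(\sqrt{\ln K})$. Store the total weight $W_G$ of each group $G$. The group probabilities inherit (3), and $\eta\le1/N$. The ring of Section 3, run on the $N$ groups, therefore draws $G$ with probability $W_G/W_t$ in constant expected time.

*Choosing an arm in the group.* Put
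$$
L:=\lceil4\log_2K\rceil,\qquad k_i:=\min\{L,\lfloor-\log_2w_{t,i}\rfloor\},\qquad u_i:=2^{-k_i}.
$$
Then $w_{t,i}\le u_i\le2w_{t,i}+K^{-4}$, so $\sum_iu_i\le3W_t$. Each group stores a code whose digits in base $L+2$ are its values $k_i+1$. An update changes one digit, which takes constant time with precomputed powers of $L+2$.

For every possible code, precompute $U_G:=\sum_{i\in G}u_i$ and a list containing the position of each $i\in G$ exactly $c_i:=\lceil bu_i/U_G\rceil$ times. Each list has at most $2b$ entries. The table thus takes time and space
$$
O\big(b(L+2)^b\big)=e^{O(\sqrt{\ln K}\,\ln\ln K)}=O(K).
$$

Keeping the chosen $G$ fixed, draw $i$ uniformly from its list and accept with probability $bw_{t,i}/(c_iU_G)\le1$, repeating until acceptance. The accepted arm has law $w_{t,i}/W_G$, and an attempt succeeds with probability at least $W_G/(2U_G)$. Hence $a_t$ has law $p_t$, and the expected number of these attempts is at most
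$$
\sum_G\frac{W_G}{W_t}\cdot\frac{2U_G}{W_G}\le6.\qquad\blacksquare
$$

## 5 Extension to EXP4

EXP4 [2] keeps weights on $N$ experts, each of which recommends one of the $K$ arms. In the model of [10], an oracle returns the recommendation of expert $j$ and the set $E_t(j)$ of experts that agree with it. After drawing $j_t$, EXP4 multiplies the weights in $E_t(j_t)$ by $e^{-\eta\ell_{t,a_t}/P}$, where $P$ is their total probability. The total weight falls by $PW_t(1-e^{-\eta\ell_{t,a_t}/P})\le\eta W_t$, so (3) still holds.

Assume $\eta\le1/K$. For the usual rate $\eta=\sqrt{2\ln N/(KT)}$, this means $T\ge2K\ln N$. Run the ring on the experts with $\lceil8\eta N\rceil$ writes per round. The first step in the proof of Proposition 3.1 now gives $\eta(t-s)<1/2$, so (4) and the rest of the analysis are unchanged.

Some arm is recommended by at least $N/K\ge\eta N$ experts. The expected time per round is therefore $O(\max_j|E_t(j)|)$.

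## 6 Making EXP3 Anytime

### 6.1 Mixing with the Uniform Distribution

When $T$ is unknown, we use
$$
\eta_t:=\min\Big\{\frac1K,\sqrt{\frac{\ln K}{Kt}}\Big\},\qquad\gamma_t:=\frac{\eta_{t+1}}{\eta_t}\in(0,1].
$$
Start from the uniform $p_1$. In round $t$, apply (1) with rate $\eta_t$, call the resulting distribution $\tilde p_{t+1}$, and set
$$
p_{t+1,i}:=\gamma_t\,\tilde p_{t+1,i}+\frac{1-\gamma_t}K. \tag{5}
$$
This is the fixed-share step of Herbster and Warmuth [7]. With this choice of $\gamma_t$, it is the primal stabilization of Fang et al. [4]; see also György and Szepesvári [5]. The regret calculation below specializes the argument of [4] to bandit feedback. The rule suits the ring because it adds the same amount to every weight.

### 6.2 Analysis

**Proposition 6.1.** *This algorithm has an exact implementation with $O(1)$ expected time per round, and $\bar R_T\le2\sqrt{KT\ln K}$ for every $T\ge1$.*

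*Proof. Running time.* Store each weight as $v_i+c$, with a common offset $c$, and store the total $W$. Update (1) changes one $v_i$ and $W$. To perform (5), add $(1/\gamma_t-1)W/K$ to $c$ and then divide $W$ by $\gamma_t$.

Let the writer use $q_{t,i}:=\frac12\max\{p_{t,i},1/K\}$, whose coordinates sum to at most 1. By (5) and (3),
$$
2q_{t+1,i}\le\max\{\tilde p_{t+1,i},1/K\}\le\frac{2q_{t,i}}{1-1/K}.
$$
Proposition 3.1 gives $n_i\ge Kp_{t,i}/4$, so in Step 2 we may accept with probability $Kp_{t,i}/(4n_i)$. Each attempt then returns $i$ with probability $p_{t,i}/12$. This samples $p_t$ exactly in twelve expected attempts.

*Regret.* Fix an arm $i$, and let
$$
Z_t:=\sum_jp_{t,j}e^{-\eta_t\hat\ell_{t,j}}=1-p_{t,a_t}\big(1-e^{-\eta_t\ell_{t,a_t}/p_{t,a_t}}\big).
$$
Then
$$
\ell_{t,a_t}-\hat\ell_{t,i}-\frac{\eta_t}{2p_{t,a_t}}
\ \overset{\text{(a)}}{\le}\ -\frac{\ln Z_t}{\eta_t}-\hat\ell_{t,i}
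\ =\ \frac{\ln(K\tilde p_{t+1,i})}{\eta_t}-\frac{\ln(Kp_{t,i})}{\eta_t},
$$
$$
\frac{\ln(K\tilde p_{t+1,i})}{\eta_t}\ \overset{\text{(b)}}{\le}\ \frac{\ln(Kp_{t+1,i})}{\eta_{t+1}}.
$$
Here (a) uses $-\ln Z\ge1-Z$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, and (b) is concavity of the logarithm applied to (5).

Sum the first line over $t\le T$. By (b) and $Kp_{1,i}=1$, the right side telescopes to at most $(\ln K)/\eta_T$. Since $\mathbb E[\hat\ell_{t,i}]=\mathbb E[\ell_{t,i}]$ and $\mathbb E[1/p_{t,a_t}]=K$,
$$
\bar R_T\le\frac{\ln K}{\eta_T}+\frac K2\sum_{t=1}^T\eta_t. \tag{6}
$$
This derivation is valid for any positive non-increasing rates.

If $T\ge K\ln K$, then $\eta_T=\sqrt{\ln K/(KT)}$. Together with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, this bounds each term of (6) by $\sqrt{KT\ln K}$. If $T<K\ln K$, then $\bar R_T\le T<\sqrt{KT\ln K}$. $\blacksquare$

## 7 Conclusion

The probabilities of EXP3 grow slowly, so the last $3K$ outputs of a cyclic writer always contain enough copies of every arm for rejection sampling. This one fact replaces the alias tables, weight copies, rebuilding and double buffering of Sato and Ito. It also yields an anytime algorithm with constant expected time per round and regret at most $2\sqrt{KT\ln K}$.
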